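\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\def\bR{\mathbb{R}}
\def\bN{\mathbb{N}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\bb{\mathbf{b}}
\def\bd{\mathbf{d}}
\def\bh{\mathbf{h}}
\def\br{\mathbf{r}}
\def\bu{\mathbf{u}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bga{\boldsymbol{\gamma}}
\def\bA{\mathbf{A}}
\def\bC{\mathbf{C}}
\def\bJ{\mathbf{J}}
\def\bO{\mathbf{O}}
\def\bQ{\mathbf{Q}}
\def\bU{\mathbf{U}}
\def\bW{\mathbf{W}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Uniform Contraction and Convergence of Deep Neural Networks over All Inputs up to the Edge of Chaos}
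\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deep neural networks with Gaussian weights and biases, variable widths, and an S-shaped activation function such as $\tanh$, ReLU, PReLU, ELU or SELU. Mean-field theory shows that $n$ layers multiply a typical small perturbation of a typical input by $\chi_*^{n/2}$, for an explicit number $\chi_*$. We prove that throughout the ordered phase $\chi_*<1$ the same rate governs the worst pair of inputs. For every $\rho>\sqrt{\chi_*}$, the Lipschitz constant of the network on a ball is at most $C\rho^n$, outside an event whose probability is exponentially small in the width. The depth is unrestricted, the input dimension is comparable to the width, and the layers may be independent, identical, or shared in any pattern. The rate is optimal. It follows that a layer in the ordered phase has exactly one equilibrium, and that networks whose layers tend to it converge uniformly, although the spectral radius of the weight matrix may be arbitrarily large. We also show that a wide ReLU network with the He initialization has Lipschitz constant at most $Ce^{\epsilon n}$ at every depth $n$.
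\end{abstract}

\section{Introduction}

A deep neural network is a long composition of affine maps and an activation function, and it is natural to ask what becomes of it as the number of layers grows. This question was taken up in \cite{HXZ,XZrelu,XZcnn}, and for general Lipschitz continuous activation functions by Xu and Zhang \cite{XZ}. They proved that the networks converge uniformly on bounded sets if the weight matrices $\bW_n$ and the bias vectors $\bb_n$ converge and
\begin{equation}\label{XZcond}
\lim_{n\to\infty}L\|\bW_n\|<1,
\end{equation}
where $L$ is the Lipschitz constant of the activation function $\sigma$. One of their aims was to guide the choice of initial parameters. In practice these parameters are random: at width $N$, the weights have variance $g^2/N$ and the biases have variance $s^2$. The spectral norm of such a matrix is close to $2g$, so that \eqref{XZcond} becomes $gL<1/2$. Its spectral radius is close to $g$. Hence no condition on $L$ and the weights alone can reach beyond $gL=1$, since it would have to cover the linear activation function.

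Statistical physics suggests a different boundary. The mean-field theory of random networks \cite{Cessac,MSS,SCS}, brought to deep learning in \cite{Poole,Schoenholz}, leads to the equations
\begin{equation}\label{meanfield}
q_*=s^2+g^2\,\E\,\sigma(\sqrt{q_*}\,\xi)^2,\qquad \chi_*=g^2\,\E\,\sigma'(\sqrt{q_*}\,\xi)^2,
\end{equation}
where $\xi$ is standard Gaussian. Nearby inputs are drawn together when $\chi_*<1$ and are separated when $\chi_*>1$. The first region is called the ordered phase, and its boundary the edge of chaos. For $\tanh$, the ordered phase contains arbitrarily large gains $g$. Rigorous forms of this theory \cite{MS,Yang} treat a fixed number of layers, and inputs chosen independently of the weights.

Uniform convergence asks for much more, because it concerns every input, including those chosen with knowledge of the weights. Such inputs can behave very differently from typical ones. For instance, the equilibria of a chaotic network are predicted to be exponentially numerous and to lie away from its typical orbits \cite{Stubenrauch,WT}; see also \cite{Equilibria}. A single unstable equilibrium or cycle rules out uniform convergence, and \eqref{meanfield} says nothing about its existence. The same gap separates the local and global echo state properties of recurrent networks \cite{WG,YJK}, and it arises for randomly initialized deep equilibrium models \cite{AS,BKK}. For ReLU networks with independent layers, the Lipschitz constant was estimated in \cite{Geuchen} up to a factor exponential in the depth, and much more precisely in \cite{Dirksen} when the width is large compared with the input dimension and the depth.

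The main result of this paper (Theorem \ref{main}) closes the gap for S-shaped activation functions. If $\sqrt{\chi_*}<\rho<1$ and the widths are of order $N$, then with probability at least $1-e^{-cN}$ the network $\cN_n$ with $n$ layers satisfies
$$
\|\cN_n(\bx)-\cN_n(\by)\|\le C\rho^n\|\bx-\by\|,\ \ \mbox{for all}\ \ \|\bx\|,\|\by\|\le R\sqrt N.
$$
The constants depend neither on the depth nor on the width, and the layers may be independent or shared. The estimate is false for $\rho<\sqrt{\chi_*}$. As a consequence (Theorem \ref{convergence}), when the limiting layer is Gaussian, condition \eqref{XZcond} can be replaced by $\chi_*<1$. To our knowledge, even the uniqueness of the equilibrium of such a layer was not known throughout the ordered phase. Our methods are restricted to Gaussian parameters, and the constants are not explicit.

The principal obstacle is that an exceptional orbit may keep its signals smaller than $\sqrt{q_*}$. There the activation function is steeper, so the layers may expand, and expansion gives the orbit the freedom to remain exceptional. To exclude this, we compare an arbitrary orbit with a sequence of Gaussian vectors of variances $q_n$, at distances $e_n$ from it. We then show that $e_n^2/\min\{q_n,q_*\}$ shrinks by the factor $\chi_*$ at every layer. This Lyapunov function, and the inequality on the distance from a Gaussian point to an S-shaped curve that underlies it, are the new ingredients of the proof.

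The comparison itself is an extension of Gordon's inequality \cite{Gordon} to several vectors. Matrix versions of that inequality were obtained recently in \cite{MatrixGordon,MatrixCGMT}, and \cite{MatrixGordon} uses, as we do, the symmetry of overlaps that follows from the Ghirlanda--Guerra identities \cite{GG,Panchenko}. We need a version that controls each vector separately, and we prove it in full.

The paper has seven sections. Section 2 describes the networks. Section 3 develops the comparison framework, and section 4 proves the inequalities for S-shaped functions. In section 5 we combine them to treat a fixed number of layers. Section 6 contains the main theorems, and section 7 is devoted to ReLU networks without biases.

\section{Deep Neural Networks with Gaussian Parameters}

In this section, we fix the notation and define the ordered phase.

For $\bx,\by\in\bR^m$, we write $\|\bx\|$ and $\bx\cdot\by$ for the Euclidean norm and inner product, and we set
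$$
|\bx|:=\|\bx\|/\sqrt m,\qquad \langle\bx,\by\rangle:=\bx\cdot\by/m.
$$
The spectral and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. The letter $\xi$ denotes a standard Gaussian variable, and $\phi$ is its density.

\begin{definition}
A Lipschitz continuous function $\sigma:\bR\to\bR$ is S-shaped if it is nondecreasing, convex on $(-\infty,0]$, concave on $[0,\infty)$, and $\sigma(0)=0$.
\end{definition}

Examples are $\tanh$, $\arctan$, the error function, the hard $\tanh$, ReLU, and the functions PReLU (with a nonnegative slope), ELU and SELU considered in \cite{XZ}. From now on, $\sigma$ is S-shaped with a Lipschitz constant $L>0$, and it acts on vectors coordinatewise. It has one-sided derivatives everywhere. On each half-line, $\sigma'(y)$ and $\sigma(y)/y$ are nonincreasing in $|y|$, and they have the same limit $l_\pm$ as $y\to\pm\infty$.

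Let $g>0$ and $s\ge0$. For $q>0$, we define
$$
V(q):=s^2+g^2\,\E\,\sigma(\sqrt q\,\xi)^2,\qquad \chi(q):=g^2\,\E\,\sigma'(\sqrt q\,\xi)^2.
$$
The function $V$ is nondecreasing. The functions $\chi(q)$ and $(V(q)-s^2)/q$ are continuous and nonincreasing, and both tend to $\chi_\infty:=g^2(l_+^2+l_-^2)/2$ as $q\to\infty$. In particular, $V$ has at most one fixed point when $s>0$.

\begin{definition}
The triple $(\sigma,g,s)$ is in the ordered phase if $s>0$, the function $V$ has a fixed point $q_*$, and $\chi_*:=\chi(q_*)<1$.
\end{definition}

For ReLU and $s>0$, this means that $g^2<2$. For a bounded $\sigma$ and any $g$, it holds for all large $s$.

We next describe the networks. Fix $K,\nu\in\bN$ and $R\ge1$. Given widths $m_n$ with $N\le m_n\le KN$ for all $n\ge0$, we let
\begin{equation}\label{DNN}
\cN_0(\bx):=\bx\in\bR^{m_0},\qquad \cN_n(\bx):=\sigma(\bW_n\cN_{n-1}(\bx)+\bb_n+\bU_n\bu_n),\ \ n\in\bN,
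\end{equation}
where $\bW_n\in\bR^{m_n\times m_{n-1}}$, $\bb_n\in\bR^{m_n}$ and $\bU_n\in\bR^{m_n\times\nu}$. The vectors $\bu_n\in\bR^\nu$ are called side inputs, and they always satisfy $\|\bu_n\|\le R$. The choice $\bu_n=0$ gives the networks of \cite{XZ}. Side inputs allow us to include recurrent networks and deep equilibrium models.

\begin{definition}
A layer $(\bW_n,\bb_n,\bU_n)$ is Gaussian if its entries are independent centered Gaussian variables, with variance $g^2/m_{n-1}$ in $\bW_n$, $s^2$ in $\bb_n$ and $1$ in $\bU_n$. The network \eqref{DNN} is Gaussian if its layers are taken from a family of independent Gaussian layers, in a deterministic order and with repetitions allowed.
\end{definition}

An event holds \emph{with overwhelming probability} if its probability is at least $1-e^{-cN}$ for all $N\ge N_0$. Here $c>0$ and $N_0$ may depend on $\sigma,g,s,K,\nu,R$ and on other parameters that have been fixed, but not on the widths or the pattern of repetitions.

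It is convenient to work with the maps
$$
F_n(\bh):=\bW_n\sigma(\bh)+\bb_n+\bU_n\bu_n,
$$
for which $\cN_n(\bx)=\sigma\circ F_n\circ\cdots\circ F_2(\bW_1\bx+\bb_1+\bU_1\bu_1)$. A composition of $T$ consecutive maps $F_n$ is called a \emph{block of length $T$}. Lipschitz constants of such maps refer to the norm $|\cdot|$. If
$$
\ell_n:=2+(1+L)\sqrt K\,\|\bW_n\|+|\bb_n|+R\|\bU_n\|/\sqrt{m_n},
$$
then $F_n$ is $\ell_n$-Lipschitz and $|F_n(\bh)|\le\ell_n\max\{1,|\bh|\}$. The same holds for the affine map of the first layer. By the standard bound on the norm of a Gaussian matrix \cite{Vershynin}, there is a constant $\ell$ such that, for each $n$,
\begin{equation}\label{crude}
\E\,\ell_n^4\le\ell^4,\ \ \mbox{and}\ \ \ell_n\le\ell\ \ \mbox{with overwhelming probability}.
\end{equation}

\section{Gaussian Comparison Framework}

In this section, we describe how a Gaussian matrix acts on a bounded number of vectors that may depend on it in an arbitrary way.

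We begin with two lemmas. Fix $d\in\bN$ and $r\ge1$, and consider matrices $\bX^1,\bX^2,\dots\in\bR^{M\times d}$ whose columns have Euclidean norm at most $r$. We write
$$
\bO^{ij}:=(\bX^i)^\top\bX^j,\qquad a^{ij}:=\|\bO^{ij}-\bO^{ji}\|_F^2\in[0,4d^2r^4].
$$

\begin{lemma}\label{clique}
For every $\tau>0$ there exists $n_0=n_0(\tau,d,r)$ such that any $n_0$ such matrices include two with $a^{ij}\le\tau^2$.
\end{lemma}
\begin{proof}
Suppose that $a^{ij}>\tau^2$ for all $i<j$. Color the pair $i<j$ by a position $(k,l)$ at which the antisymmetric matrix $\bO^{ij}-\bO^{ji}$ exceeds $\tau/d$. By Ramsey's theorem, for any $n$ and all large $n_0$ there are $n$ matrices whose pairs have the same color. Number them $1,\dots,n$ in their original order, and denote their columns by $\bx_k^i$. Hilbert's inequality, applied in each coordinate, and the Cauchy--Schwarz inequality give
$$
\frac\tau d\sum_{i<j}\frac1{j-i}\le\sum_{i\ne j}\frac{\bx_k^i\cdot\bx_l^j}{j-i}\le\pi nr^2.
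$$
The left-hand side has order $n\log n$, which is impossible for large $n$.
\end{proof}

Now let $\bX^1,\bX^2,\dots$ be independent samples from a random probability measure, and let $\langle\cdot\rangle$ denote the average over the samples. For a symmetric kernel $\cK$, we write $\cK^{ij}$ for its value at the $i$-th and $j$-th samples. We say that $\cK$ satisfies the Ghirlanda--Guerra identities up to order $n_0$ with error $\delta$ if
\begin{equation}\label{GGeq}
\Big|n\E\langle\psi\cK^{1,n+1}\rangle-\E\langle\psi\rangle\E\langle\cK^{12}\rangle-\sum_{i=2}^n\E\langle\psi\cK^{1i}\rangle\Big|\le\delta
\end{equation}
for all $n\le n_0$ and all functions $\psi$ of the first $n$ samples with $|\psi|\le1$. That these identities force $\bO^{12}$ to be symmetric is due to Panchenko \cite{Panchenko}. The short proof below is modeled on that of Talagrand's positivity principle \cite{Talagrand}.

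\begin{lemma}\label{symmetry}
For every $\tau\in(0,1)$ there exist $n_0\in\bN$, $\delta>0$ and finitely many polynomials $P_n$, depending only on $\tau,d,r$, with the following property. If the kernels $P_n(a^{12})$ satisfy \eqref{GGeq} up to order $n_0$ with error $\delta$, then
$$
\E\langle\|\bO^{12}-\bO^{21}\|_F\rangle\le(2+2dr^2)\tau.
$$
\end{lemma}
\begin{proof}
Take $n_0$ from Lemma \ref{clique}, and set $\tau_n:=\tau^2(1+1/n)$ and $\eta:=\tau/(2n_0)$. For $2\le n<n_0$, the Weierstrass theorem provides a polynomial with
$$
\mathbf 1_{[0,\tau_{n+1}]}\le P_n\le\mathbf 1_{[0,\tau_n)}+\eta\ \ \mbox{on}\ \ [0,4d^2r^4].
$$
Let $\psi_n$ be the indicator of the event that $a^{ij}\ge\tau_n$ for all $i<j\le n$, and let $\pi_n:=\E\langle\psi_n\rangle$. Then $\pi_{n_0}=0$. We have $\psi_{n+1}\ge\psi_n(1-\sum_{i\le n}P_n(a^{i,n+1}))$, and $\psi_n$ is symmetric in the samples. Therefore \eqref{GGeq} gives
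$$
\pi_{n+1}\ge\pi_n-\pi_n(1-\pi_2+\eta)-(n-1)\eta\pi_n-\delta\ge\pi_n(\pi_2-\tau/2)-\delta.
$$
If $\pi_2\ge\tau$, it follows that $\pi_{n_0}\ge(\tau/2)^{n_0}-n_0\delta$, which is positive for small $\delta$. Hence $\pi_2<\tau$, and this implies the claim.
\end{proof}

We turn to the comparison theorem. Let $\bJ\in\bR^{N\times M}$ have independent standard Gaussian entries. Given positive semidefinite $d\times d$ matrices $\bQ$ and $\bC$, we let $\bz_1,\dots,\bz_d\in\bR^N$ be the columns of a matrix with independent $N(0,\bQ)$ rows, and $\bga_1,\dots,\bga_d\in\bR^M$ the columns of a matrix with independent $N(0,\bC)$ rows. The three random matrices are independent. We call $\bC$ a correlation matrix if its diagonal entries are $1$.

\begin{theorem}\label{comparison}
Fix $d$ and $r$. For each $N$ in an infinite set, let $d\le M\le rN$, and let $S$ be a nonempty set of pairs $(\bX,\bY)\in\bR^{M\times d}\times\bR^{N\times d}$. Suppose that their columns satisfy $\|\bx_k\|\le r$ and $|\by_k|\le r$, and that $\bQ:=\bX^\top\bX$ is the same for all pairs in $S$. Then there exist correlation matrices $\bC$, depending on $N$, such that as $N\to\infty$,
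\begin{equation}\label{compeq}
\E\inf_S\sum_{k=1}^d\Big(|\by_k-\bz_k|-\frac{\bga_k\cdot\bx_k}{\sqrt N}\Big)_+\le\E\inf_S\sum_{k=1}^d|\by_k-\bJ\bx_k|+o(1).
\end{equation}
\end{theorem}
\begin{proof}
In this proof, $c$ denotes constants that depend only on $d$ and $r$. It suffices to prove \eqref{compeq} with an additional error $c\epsilon$, for each fixed $\epsilon\in(0,1)$. Terms $O(\cdot)$ and $o(1)$ may depend on $\epsilon$, but are uniform in the parameter $t$ below.

\smallskip
\emph{Step 1: Interpolation.} We replace $S$ by an $\epsilon$-net of itself for the metric $\sum_k(\|\bx_k-\bx_k'\|+|\by_k-\by_k'|)$. Since $\E\|\bJ\|$ and $\E\|\bga_k\|$ are at most $c\sqrt N$, this changes each side of \eqref{compeq} by at most $c\epsilon$. The net has at most $e^{\epsilon\beta N}$ points, for some $\beta\ge1$ independent of $N$. Put $\tau:=\epsilon/\beta$.

Consider the kernels $P_n(a^{12})$ of Lemma \ref{symmetry} and the entries of $\bO^{12}+\bO^{21}$. Each is a symmetric kernel that is a polynomial in the entries of $\bO^{12}$. It thus has the form $v(\bX^1)\cdot v'(\bX^2)$, where $v$ and $v'$ are direct sums of multiples of tensor products of columns. By symmetry it equals $(\cK_+-\cK_-)/4$, where
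$$
\cK_\pm^{12}:=(v\pm v')(\bX^1)\cdot(v\pm v')(\bX^2).
$$
The kernels $\cK_\pm$ are positive semidefinite and bounded independently of $N$. Their diagonal values are polynomials in $\bQ$, and so are constant on $S$. Let $\cK_1,\dots,\cK_m$ be all the kernels $\cK_\pm$ so obtained. Let $\Delta_{d+1},\dots,\Delta_{d+m}$ be centered Gaussian processes on $S$ with covariances $\cK_1/N,\dots,\cK_m/N$, independent of each other and of everything else.

For $t\in[0,1]$ and $k\le d$, we define functions on $S$ by
$$
\bw_k:=\sqrt t\,\bJ\bx_k+\sqrt{1-t}\,\bz_k,\quad \zeta_k:=\sqrt{\frac{1-t}N}\,\bga_k\cdot\bx_k,\quad \Delta_k:=\big(|\by_k-\bw_k|^2+\epsilon^2\big)^{1/2}-\zeta_k.
$$
There is $B\ge1$, independent of $N$, $t$ and $\bC$, such that $\E\max_S|\Delta_j|\le B$ for all $j\le d+m$. With $\Theta(y):=\epsilon\log(1+e^{y/\epsilon})$ and $\lambda\in\bR^{d+m}$, we set
$$
\cE:=\sum_{k=1}^d\Theta(\Delta_k)+\sum_{j=1}^{d+m}\lambda_j\Delta_j,\qquad F:=-\frac1{\beta N}\log\sum_Se^{-\beta N\cE},\qquad f(t,\bC,\lambda):=\E F.
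$$
The bracket $\langle\cdot\rangle$ now refers to the probability measure on $S$ proportional to $e^{-\beta N\cE}$. Let $\eta:=\epsilon/((d+m)B)$ and
\begin{equation}\label{varphi}
\varphi(t):=\min\Big\{f(t,\bC,\lambda)+\frac B\eta\sum_j(\lambda_j-\eta)^2\Big\},
\end{equation}
where the minimum is over correlation matrices $\bC$ and $\lambda\in[0,2\eta]^{d+m}$. Up to errors $c\epsilon$, the value $\varphi(1)$ is the expectation on the right of \eqref{compeq}, and $\varphi(0)$ is the minimum over $\bC$ of the expectation on the left.

Formula \eqref{dt} below holds for all $\bC$ and $\lambda$, and shows that $\partial_tf$ is bounded. Thus $\varphi$ is Lipschitz, and wherever it is differentiable, $\varphi'(t)$ equals $\partial_tf$ at any minimizer. It remains to prove that $\partial_tf\ge-c\epsilon-o(1)$ at a minimizer $(\bC,\lambda)$, for $0<t<1$.

\smallskip
\emph{Step 2: Concentration at a minimizer.} The use of a minimizer to obtain concentration follows Mourrat \cite{Mourrat}. Since $|\partial f/\partial\lambda_j|\le B$, we have $\lambda_j\in[\eta/2,3\eta/2]$. Fix $j$, let $\bar\Delta_j:=-2B(\lambda_j-\eta)/\eta$, and let $F_\pm$ be $F$ with $\lambda_j$ replaced by $\lambda_j\pm N^{-1/4}$. For large $N$, minimality in \eqref{varphi} gives
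$$
\E(F-F_\pm)\pm N^{-1/4}\bar\Delta_j\le BN^{-1/2}/\eta.
$$
The quantities $F$ and $F_\pm$ are $O(N^{-1/2})$-Lipschitz functions of the underlying standard Gaussian variables, so their variances are $O(1/N)$. Moreover,
$$
\frac1{\beta N}\log\big\langle e^{\mp\beta N^{3/4}(\Delta_j-\bar\Delta_j)}\big\rangle=F-F_\pm\pm N^{-1/4}\bar\Delta_j.
$$
Jensen's inequality and $e^{|y|}\le e^y+e^{-y}$ now yield
\begin{equation}\label{conc}
\E\langle|\Delta_j-\bar\Delta_j|\rangle=O(N^{-1/4}),\ \ j\le d+m.
\end{equation}

Let $\psi$ be a function of $n$ samples with $|\psi|\le1$. It may also depend on $\bJ$ and on the vectors $\bz_k$ and $\bga_k$. Gaussian integration by parts in the process $\Delta_{d+j}$ gives
$$
\E\langle\psi\Delta_{d+j}^1\rangle=-\beta\lambda_{d+j}\,\E\Big\langle\psi\Big(\sum_{i=1}^n\cK_j^{1i}-n\cK_j^{1,n+1}\Big)\Big\rangle,
$$
where a superscript indicates the sample. By \eqref{conc}, the left-hand side is $\E\langle\psi\rangle\E\langle\Delta_{d+j}\rangle+o(1)$. We evaluate $\E\langle\Delta_{d+j}\rangle$ by the same formula with $n=1$ and $\psi=1$. As $\cK_j^{11}$ is constant and $\lambda_{d+j}\ge\eta/2$, we obtain \eqref{GGeq} for $\cK_j$ with error $o(1)$. By linearity, the same is true for the kernels $P_n(a^{12})$ and for the entries of
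$$
\bA:=\bQ-\tfrac12(\bO^{12}+\bO^{21})=\tfrac12(\bX^1-\bX^2)^\top(\bX^1-\bX^2).
$$
In particular, Lemma \ref{symmetry} shows for large $N$ that
\begin{equation}\label{almostsym}
\E\langle\|\bO^{12}-\bO^{21}\|_F\rangle\le c\tau.
\end{equation}

\smallskip
\emph{Step 3: The derivative.} We introduce
$$
p_k:=\Theta'(\Delta_k)+\lambda_k,\quad \br_k:=\frac{\by_k-\bw_k}{\sqrt N(|\by_k-\bw_k|^2+\epsilon^2)^{1/2}},\quad \Lambda_{kl}:=\E\langle p_k^1p_l^1Q_{kl}-p_k^1p_l^2O_{kl}^{12}\rangle.
$$
Note that $0\le p_k\le3$, $\|\br_k\|\le1$, and $\Lambda_{kk}=\E(\langle\|p_k\bx_k\|^2\rangle-\|\langle p_k\bx_k\rangle\|^2)\ge0$.

At two points of $S$, corresponding coordinates of $\bw_k^1$ and $\bw_l^2$ have covariance $tO_{kl}^{12}+(1-t)Q_{kl}$. This does not depend on $t$ when the points coincide. The covariance of $\zeta_k^1$ and $\zeta_l^2$ is $(1-t)C_{kl}O_{kl}^{12}/N$. We use the Gaussian interpolation formula, by which the derivative of $\E F$ is half the sum of the derivatives of the covariances times the expected second derivatives of $F$. Since $\partial\cE/\partial\bw_k=-p_k\br_k/\sqrt N$ and $\partial\cE/\partial\zeta_k=-p_k$, it gives
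\begin{equation}\label{dt}
\partial_tf=\frac\beta2\sum_{k,l}C_{kl}\Lambda_{kl}-\frac\beta2I+O(1/N),\qquad I:=\sum_{k,l}\E\big\langle p_k^1p_l^2(\br_k^1\cdot\br_l^2)(Q_{kl}-O_{kl}^{12})\big\rangle.
\end{equation}
The term $O(1/N)$ comes from $\Theta''$. By the same formula, the derivative of $f$ as $\bC$ moves toward another correlation matrix $\bC'$ is $-\frac{\beta(1-t)}2\sum_{k,l}(C'_{kl}-C_{kl})\Lambda_{kl}$. Minimality therefore implies
\begin{equation}\label{Copt}
\sum_{k,l}C_{kl}'\Lambda_{kl}\le\sum_{k,l}C_{kl}\Lambda_{kl}.
\end{equation}
Since $\Lambda_{kk}\ge0$, this extends to every positive semidefinite $\bC'$ with diagonal entries at most $1$.

By \eqref{conc}, we may replace $p_k$ by the constant $\bar p_k:=\Theta'(\bar\Delta_k)+\lambda_k$ at a cost of $o(1)$. Hence $\Lambda_{kl}=\bar p_k\bar p_l\E\langle A_{kl}\rangle+o(1)$, and by \eqref{almostsym},
\begin{align*}
I&\le\sum_{k,l}\bar p_k\bar p_l\,\E\langle(\br_k^1\cdot\br_l^2)A_{kl}\rangle+c\tau+o(1)\\
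&\le\sum_{k,l}\bar p_k\bar p_l\,\E\langle(\br_k^1\cdot\br_l^1)A_{kl}\rangle+c\tau+o(1).
\end{align*}
For the second inequality, observe that $\bA$ is positive semidefinite. The bilinear form in $(\br^1,\br^2)$ is thus at most the average of the two quadratic forms, and these have equal expectations. Finally, we apply \eqref{GGeq} with $n=1$, $\psi=\br_k^1\cdot\br_l^1$ and $\cK=A_{kl}$. With $C_{kl}':=\E\langle\br_k\cdot\br_l\rangle$, it gives $I\le\sum_{k,l}C_{kl}'\Lambda_{kl}+c\tau+o(1)$. By \eqref{dt} and \eqref{Copt}, we conclude that $\partial_tf\ge-c\beta\tau-o(1)=-c\epsilon-o(1)$.
\end{proof}

We now translate Theorem \ref{comparison} to networks. Consider $T$ consecutive layers of a Gaussian network, numbered $1,\dots,T$. A \emph{history} consists of side inputs $\bu_n$, vectors $\bh_n,\bh_n'\in\bR^{m_n}$ for $0\le n\le T$, and vectors $\bx_n,\bx_n'\in\bR^{m_n}$ for $0\le n<T$. It is \emph{realized} if
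$$
\bh_{n+1}=\bW_{n+1}\bx_n+\bb_{n+1}+\bU_{n+1}\bu_{n+1},\qquad \bh_{n+1}'=\bW_{n+1}\bx_n',\qquad 0\le n<T.
$$

\begin{proposition}\label{transfer}
Fix $T$. For each $N$ in an infinite set, let a Gaussian network and a deterministic set of histories be given, with the norms $|\cdot|$ of all their vectors bounded independently of $N$. Suppose that some history in the set is realized with probability at least $e^{-o(N)}$. Then, along a subsequence, the limits $\mu_n:=\lim\sqrt{m_n/N}\in[1,\sqrt K]$ exist, and one can choose a history in the set and vectors $\bz_n,\bz_n',\bga_n,\bga_n'\in\bR^{m_n}$, with $\bz_0=\bz_0'=0$, such that the following hold for $0\le n<T$.

(i) The empirical distribution of the coordinates of $(\bz_n,\bz_n',\bga_n,\bga_n')$ converges, together with its second moments, to the law of a centered Gaussian vector $(Z_n,Z_n',G_n,G_n')$. The variables $G_n$ and $G_n'$ have variance $1$, and $(G_n,G_n')$ is independent of $(Z_n,Z_n')$.

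(ii) Up to errors $o(1)$,
$$
|\bz_{n+1}|^2=g^2|\bx_n|^2+s^2+\|\bu_{n+1}\|^2,\quad |\bz_{n+1}'|=g|\bx_n'|,\quad \langle\bz_{n+1},\bz_{n+1}'\rangle=g^2\langle\bx_n,\bx_n'\rangle.
$$

(iii) Up to errors $o(1)$,
$$
\mu_{n+1}|\bh_{n+1}-\bz_{n+1}|\le\mu_ng\langle\bga_n,\bx_n\rangle,\qquad \mu_{n+1}|\bh_{n+1}'-\bz_{n+1}'|\le\mu_ng\langle\bga_n',\bx_n'\rangle.
$$

(iv) If $\bx_0$ and $\bx_0'$ are the same for all histories in the set, then $\langle\bga_0,\bx_0\rangle\to0$ and $\langle\bga_0',\bx_0'\rangle\to0$.
\end{proposition}
\begin{proof}
Each layer can be written as $(\bW_n,\bb_n,\bU_n)=(g\,m_{n-1}^{-1/2}\bJ',s\bJ'',\bJ''')$, where $[\bJ',\bJ'',\bJ''']$ is a standard Gaussian matrix. We add independent rows to these matrices until they have $KN$ rows, and place the matrices of the distinct layers side by side. This gives one standard Gaussian matrix $\bJ$ with $O(N)$ columns.

To a history we associate the matrix $\bX$ whose $2T$ columns are
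$$
(g\,m_{n-1}^{-1/2}\bx_{n-1},\,s,\,\bu_n)\ \ \mbox{and}\ \ (g\,m_{n-1}^{-1/2}\bx_{n-1}',\,0,\,0),\qquad 1\le n\le T,
$$
placed in the positions that belong to layer $n$ and extended by zeros. We pair it with every $\bY$ whose corresponding columns begin with $\bh_n$ and $\bh_n'$ and have norm $|\cdot|$ at most a large constant. Since $\|\bJ\|=O(\sqrt N)$ with overwhelming probability, some pair satisfies $\bY=\bJ\bX$ with probability at least $e^{-o(N)}$.

Divide the pairs into polynomially many classes, in each of which $\bX^\top\bX$ varies by at most $1/N$. One class still contains a solution of $\bY=\bJ\bX$ with probability at least $e^{-o(N)}$. Let $\bQ$ be one of its Gram matrices. Replacing $(\bX^\top\bX)^{1/2}$ by $\bQ^{1/2}$ in the polar decomposition of $\bX$ moves $\bX$ by $o(1)$. It produces a set $S$ to which Theorem \ref{comparison} applies, with $KN$ in place of $N$.

The infimum on the right of \eqref{compeq} is an $O(N^{-1/2})$-Lipschitz function of $\bJ$, and it is $o(1)$ with probability at least $e^{-o(N)}$. By Gaussian concentration, its expectation is $o(1)$. The theorem then shows that, with probability tending to one, some pair in the class satisfies
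$$
\|\by_k-\bz_k\|\le\bga_k\cdot\bx_k+o(\sqrt N),\ \ \mbox{for all}\ \ k\le2T,
$$
in the notation of that theorem. In the two inequalities that belong to layer $n+1$, we keep only the first $m_{n+1}$ coordinates on the left, which defines $\bz_{n+1}$ and $\bz_{n+1}'$. On the right we keep the $m_n$ coordinates that multiply $\bx_n$ and $\bx_n'$, which defines $\bga_n$ and $\bga_n'$. The other $\nu+1$ coordinates contribute $o(\sqrt N)$ with probability tending to one.

Pass to a subsequence along which $\bQ$, $\bC$ and all $m_n/N$ converge. Then (iii) holds in probability, as does (iv), and (i) and (ii) hold in probability by the law of large numbers. We finish by fixing a suitable realization of the Gaussian vectors for each $N$.
\end{proof}

Whenever we use Proposition \ref{transfer}, the realized histories of interest are bounded by a constant on the event that $\ell_1,\dots,\ell_T\le\ell$. By \eqref{crude}, we may and do restrict attention to such histories. We also pass to a further subsequence along which, for each $n$, all inner products of the vectors with index $n$ converge, and the joint empirical distribution of their coordinates converges weakly. The limiting random variables are denoted by the corresponding capital letters, and we set
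$$
q_n:=\lim|\bz_n|^2,\qquad e_n:=\lim|\bh_n-\bz_n|.
$$
We use three standard facts about these limits. First, a closed relation among coordinates, such as $\bx_n=\sigma(\bh_n)$, passes to the limit. Second, norms are lower semicontinuous; for example, $\|H_n-Z_n\|_2\le e_n$. Third, $\langle\bx,\by\rangle\to\E XY$ whenever the coordinates of $\by$ are bounded in absolute value by a constant times those of one of the vectors in (i), since their squares are then uniformly integrable.

\section{Inequalities for S-Shaped Activation Functions}

Part (iii) of Proposition \ref{transfer} leads us to estimate $\E[G\sigma(H)]$, which is the purpose of this section. Throughout the section, $\xi$ and $G$ are independent standard Gaussian variables, $Z:=\sqrt q\,\xi$ with $q>0$, and $H$ is an \emph{arbitrary} square integrable random variable on the same probability space.

The Lipschitz condition gives $\E[G\sigma(H)]\le L\|H-Z\|_2$. The first lemma replaces $L$ by the root mean square slope, no matter how far $H$ is from $Z$.

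\begin{lemma}\label{slope}
There holds $\E[G\sigma(H)]\le\|\sigma'(Z)\|_2\|H-Z\|_2$.
\end{lemma}
\begin{proof}
Let $\lambda>0$. Since $\sigma'\ge0$, we have
\begin{align*}
\lambda G(\sigma(H)-\sigma(Z))-\tfrac12(H-Z)^2&=\int_0^{H-Z}(\lambda G\sigma'(Z+y)-y)\,dy\\
&\le\int_0^\infty\big(\lambda|G|\sigma'(Z+y\sgn G)-y\big)_+\,dy.
\end{align*}
Up to a null set, each superlevel set of $\sigma'$ is an interval $(-a,b)$ with $a,b\in[0,\infty]$. The variable $Z+y\sgn G$ is symmetric and independent of $|G|$. It lies in this interval with probability
$$
\tfrac12\PP(|Z+y|<a)+\tfrac12\PP(|Z+y|<b)\le\PP(-a<Z<b).
$$
Thus $\sigma'(Z+y\sgn G)$ is stochastically dominated by $\sigma'(Z)$. Taking expectations and using $\E[G\sigma(Z)]=0$, we obtain
$$
\lambda\E[G\sigma(H)]-\tfrac12\|H-Z\|_2^2\le\E\int_0^\infty(\lambda|G|\sigma'(Z)-y)_+\,dy=\tfrac12\lambda^2\|\sigma'(Z)\|_2^2.
$$
Optimizing over $\lambda$ completes the proof.
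\end{proof}

Lemma \ref{slope} is not enough, because $\chi(q)$ may exceed $1$ when $q<q_*$. We need a second inequality, which shows that $\sigma(H)$ cannot be both small and strongly correlated with $G$. It comes from estimating the distance from a Gaussian point in the plane to the graph of a concave function.

\begin{lemma}\label{curve}
Let $f:[0,\infty)\to\bR$ be Lipschitz continuous, concave and nondecreasing, with $f(0)=0$. Then for all $v\ge1$,
$$
\E\sup_{y\ge0}\big[2\sqrt v\,\xi y+2Gf(y)-y^2-f(y)^2\big]\le\frac v2+\int_0^\infty\Big(\frac{f(y)}y-f'(y)\Big)^2\phi(y)\,dy.
$$
\end{lemma}
\begin{proof}
Let $P(a):=\E(\xi-a)_+$. Then $P(a)-aP'(a)=\phi(a)$ and $\int_0^\infty P(a)\,da=1/4$. The expression in brackets vanishes at $y=0$. As in Rice's bound on upcrossings, we estimate its supremum by the integral of the positive part of its derivative. This bounds the left-hand side by
$$
B(v):=2\int_0^\infty\E\big(\sqrt v\,\xi+Gf'-y-ff'\big)_+\,dy=2\int_0^\infty\sqrt{v+f'^2}\;P\Big(\frac{y+ff'}{\sqrt{v+f'^2}}\Big)\,dy.
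$$
Concavity gives $f\ge yf'\ge0$, and $v\ge1$ gives $v+f'^2\le v(1+f'^2)$. Hence the argument of $P$ is at least $y/\sqrt v$, and
$$
B'(v)=\int_0^\infty\frac1{\sqrt{v+f'^2}}\,\phi\Big(\frac{y+ff'}{\sqrt{v+f'^2}}\Big)\,dy\le\int_0^\infty\frac{\phi(y/\sqrt v)}{\sqrt v}\,dy=\frac12.
$$
It therefore suffices to estimate $B(1)$.

Write $f'=\tan\alpha$ and $f/y=\tan\theta$, so that $0\le\alpha\le\theta<\pi/2$. Let
$$
r:=\sqrt{y^2+f^2},\qquad a:=\frac{y+ff'}{\sqrt{1+f'^2}}=r\cos(\theta-\alpha).
$$
Then $y\le a\le r$ and $dr/dy=(a/r)\sec\alpha$. The change of variable from $y$ to $r$ shows that $\frac12=2\int_0^\infty P(r)(a/r)\sec\alpha\,dy$. Subtracting this from $B(1)$, we find
$$
B(1)-\frac12=2\int_0^\infty a\sec\alpha\,\Big(\frac{P(a)}a-\frac{P(r)}r\Big)\,dy.
$$
The derivative of $P(u)/u$ is $-\phi(u)/u^2$, so the difference in parentheses is at most $\phi(y)(1/a-1/r)$. Consequently,
$$
B(1)-\frac12\le\int_0^\infty2\sec\alpha\,\big(1-\cos(\theta-\alpha)\big)\phi(y)\,dy.
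$$
Finally, $2(1-\cos(\theta-\alpha))\le(\theta-\alpha)^2$ and $\tan\theta-\tan\alpha\ge(\theta-\alpha)\sec^2\alpha$. The integrand is thus at most $(\tan\theta-\tan\alpha)^2\phi(y)$, as required.
\end{proof}

For $p>0$, we define
\begin{equation}\label{deficit}
\Pi(p):=p\,\E\Big(\frac{\sigma(\sqrt p\,\xi)}{\sqrt p\,\xi}-\sigma'(\sqrt p\,\xi)\Big)^2=p\,\E\,\sigma'(\sqrt p\,\xi)^2-\E\,\sigma(\sqrt p\,\xi)^2.
\end{equation}
The second equality holds because the derivative of $\sigma(\sqrt p\,y)^2\phi(y)/y$ has integral zero. Note that $p$ times the $N(0,p)$ density increases with $p$ at every point. Hence $\Pi(p)$ and $p\chi(p)$ are nondecreasing.

\begin{lemma}\label{second}
If $0<p\le q$, then
$$
\sqrt p\;\E[G\sigma(H)]\le\big(\E\,\sigma(H)^2+\Pi(p)\big)^{1/2}\,\|H-Z\|_2.
$$
\end{lemma}
\begin{proof}
Let $\lambda>0$ and $v:=q/p$. Let $\Psi_+$ be the supremum in Lemma \ref{curve} for $f(y):=\lambda\sigma(\sqrt p\,y)$. Let $\Psi_-$ be the supremum for $f(y):=-\lambda\sigma(-\sqrt p\,y)$, with $(-\xi,-G)$ in place of $(\xi,G)$. Both are nonnegative, and the lemma gives $\E\Psi_++\E\Psi_-\le v+\lambda^2\Pi(p)$. Taking $y=|H|/\sqrt p$ in the supremum that matches the sign of $H$, we get
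$$
v\xi^2-\frac{(H-Z)^2}p+2\lambda G\sigma(H)-\lambda^2\sigma(H)^2\le\max\{\Psi_+,\Psi_-\}.
$$
It follows that
\begin{equation}\label{lagrange}
2\lambda\E[G\sigma(H)]\le\frac{\|H-Z\|_2^2}p+\lambda^2\big(\E\,\sigma(H)^2+\Pi(p)\big)-\E\min\{\Psi_+,\Psi_-\}.
\end{equation}
We drop the last term and optimize over $\lambda$.
\end{proof}

Lemmas \ref{slope} and \ref{second} together give the Lyapunov function announced in the introduction.

\begin{proposition}\label{lyapunov}
Suppose that $(\sigma,g,s)$ is in the ordered phase. If $\tilde q\ge s^2+g^2\E\,\sigma(H)^2$, then
$$
\frac{g\,\E[G\sigma(H)]}{\sqrt{\min\{\tilde q,q_*\}}}\le\sqrt{\chi_*}\,\frac{\|H-Z\|_2}{\sqrt{\min\{q,q_*\}}}.
$$
\end{proposition}
\begin{proof}
Let $p:=\min\{q,q_*\}$. If $\tilde q\ge q_*$, the claim follows from Lemma \ref{slope}, because $p\chi(q)\le p\chi(p)\le q_*\chi_*$.

Suppose that $\tilde q<q_*$. By \eqref{deficit} and $V(q_*)=q_*$, we have $g^2\Pi(p)\le g^2\Pi(q_*)=s^2-(1-\chi_*)q_*$. Since $\chi_*<1$, this gives
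$$
g^2\big(\E\,\sigma(H)^2+\Pi(p)\big)\le\tilde q-(1-\chi_*)q_*\le\chi_*\tilde q,
$$
and the claim follows from Lemma \ref{second}.
\end{proof}

\section{Uniform Contraction of Blocks}

In this section, we prove that a long block of a Gaussian network draws all vectors toward a fixed ball and is a contraction on that ball. The proofs are by contradiction. If a property does not hold with overwhelming probability, then it fails with probability at least $e^{-o(N)}$ along some sequence of networks, and Proposition \ref{transfer} applies to the histories that witness its failure.

\begin{lemma}\label{absorbing}
Suppose that $\chi_\infty<1$. There exist $T_1\in\bN$ and $R_1\ge1$ such that, with overwhelming probability, a block $\Phi$ of length $T_1$ satisfies
\begin{equation}\label{absorb}
|\Phi(\bh)|\le\max\{R_1,|\bh|/2\},\ \ \mbox{for all $\bh$ and all side inputs}.
\end{equation}
\end{lemma}
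\begin{proof}
Let $\bar\sigma(y):=l_\pm y$ for $\pm y\ge0$. Let $\bar\Phi$ be the block with the same weight matrices, with $\bar\sigma$ in place of $\sigma$, and without biases or side inputs. Fix $\kappa\in(\sqrt{\chi_\infty},1)$, and choose $T=T_1$ so that $\sqrt K(\kappa^T+gLT\kappa^{T-1})<1/4$. We claim that, with overwhelming probability, $|\bar\Phi(\bh)|\le|\bh|/4$ for all $\bh$.

If not, by homogeneity we may apply Proposition \ref{transfer}, with $s=0$, to the histories with $|\bh_0|=1$, $\bx_n=\bar\sigma(\bh_n)$ and $|\bh_T|>1/4$, in which the side inputs and the primed vectors vanish. Lemma \ref{slope} for $\bar\sigma$ gives $g\E[G_n\bar\sigma(H_n)]\le\kappa e_n$. This remains true when $Z_n=0$, as one sees by letting $q\to0$ in the lemma. We also have $g\|\bar\sigma(Z_n)\|_2\le\kappa\sqrt{q_n}$. Parts (iii) and (ii) of the proposition thus yield
$$
\mu_{n+1}e_{n+1}\le\kappa\mu_ne_n,\qquad \sqrt{q_{n+1}}\le\kappa\sqrt{q_n}+gLe_n.
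$$
Since $e_0=1$ and $q_0=0$, we obtain $\lim|\bh_T|\le e_T+\sqrt{q_T}<1/4$. This contradiction proves the claim.

For every $\delta>0$ there is $c_\delta$ such that $|\sigma(y)-\bar\sigma(y)|\le\delta|y|+c_\delta$. When $\ell_n\le\ell$ for all layers of the block, it follows that $|\Phi(\bh)-\bar\Phi(\bh)|\le c(\delta|\bh|+c_\delta+1)$, with $c$ independent of $\delta$. Taking $\delta=1/(8c)$, we get $|\Phi(\bh)|\le\frac38|\bh|+c'$ for a constant $c'\ge1$. This implies \eqref{absorb} with $R_1:=4c'$.
\end{proof}

We next study derivatives. We call a history \emph{tangent} if $|\bh_0'|=1$ and $\bx_n'=\bd_n\odot\bh_n'$ for $0\le n<T$. Here $\odot$ is the coordinatewise product, and each coordinate of $\bd_n$ is a one-sided derivative of $\sigma$ at the corresponding coordinate of $\bh_n$. By the chain rule, the one-sided derivative of a block at $\bh_0$ in the direction $\bh_0'$ is the vector $\bh_T'$ of a realized tangent history with $\bx_n=\sigma(\bh_n)$.

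\begin{lemma}\label{tangent}
Let $0<\kappa<\rho$ and $\underline q>0$. There exists $\eta>0$ such that the following holds for every $T_0\in\bN$ and all sufficiently large $T$. If Proposition \ref{transfer} is applied to tangent histories, and if
\begin{equation}\label{typical}
e_n\le\eta,\quad q_n\ge\underline q,\quad \chi(q_n)\le\kappa^2,\ \ \mbox{for}\ \ T_0\le n<T,
\end{equation}
then $\lim|\bh_T'|<\rho^T$.
\end{lemma}
\begin{proof}
Choose $\epsilon\in(0,1)$ so that $\rho_1:=\kappa+2g\epsilon+g(L+\sqrt K)\sqrt\epsilon<\rho$. Let
$$
a_n:=\lim|\bz_n'|,\qquad f_n:=\mu_n\lim|\bh_n'-\bz_n'|.
$$
Fix $T_0\le n<T$, and omit the index $n$ from the limiting random variables. The pairs consisting of a point and a one-sided derivative of $\sigma$ at that point form a closed set. Hence the limit $D$ of $\bd_n$ is a one-sided derivative of $\sigma$ at $H$. The total variation of $\sigma'$ is at most $2L$, and the density of $Z$ is at most $(2\pi\underline q)^{-1/2}$. Separating the cases $|H-Z|<\delta$ and $|H-Z|\ge\delta$, we find for every $\delta>0$ that
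$$
\E|D-\sigma'(Z)|\le2L\delta\,\underline q^{-1/2}+L\eta^2/\delta^2.
$$
As $|D-\sigma'(Z)|\le L$, we can choose $\eta$ so that $\|D-\sigma'(Z)\|_4\le\epsilon$.

We next observe that
\begin{equation}\label{assoc}
\|\sigma'(Z)Z'\|_2\le\|\sigma'(Z)\|_2\,a_n.
\end{equation}
Indeed, $Z'$ is a multiple of $Z$ plus a centered variable independent of $Z$, so it suffices to prove that $\E[\sigma'(Z)^2Z^2]\le\E\,\sigma'(Z)^2\,\E Z^2$. This is Chebyshev's association inequality, because $\sigma'(y)^2+\sigma'(-y)^2$ is nonincreasing in $|y|$.

Since $G'$ is independent of $(Z,Z')$, we have
\begin{align*}
\lim\langle\bga_n',\bx_n'\rangle&=\E[G'D(H'-Z')]+\E[G'Z'(D-\sigma'(Z))]\\
&\le(\|\sigma'(Z)\|_2+2\epsilon)\|H'-Z'\|_2+\epsilon a_n.
\end{align*}
Here we used H\"older's inequality and $\|\xi\|_4\le2$. In the same way, \eqref{assoc} gives
$$
\lim|\bx_n'|\le\|DZ'\|_2+Lf_n\le(\|\sigma'(Z)\|_2+2\epsilon)a_n+Lf_n.
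$$
As $g\|\sigma'(Z)\|_2\le\kappa$, parts (iii) and (ii) of Proposition \ref{transfer} imply
$$
f_{n+1}\le(\kappa+2g\epsilon)f_n+g\sqrt K\,\epsilon a_n,\qquad a_{n+1}\le(\kappa+2g\epsilon)a_n+gLf_n.
$$
Therefore $f_{n+1}+\sqrt\epsilon\,a_{n+1}\le\rho_1(f_n+\sqrt\epsilon\,a_n)$ for $T_0\le n<T$.

For $n<T_0$, the bound $|\bx_n'|\le L|\bh_n'|$ gives $f_{n+1}+a_{n+1}\le2\sqrt KgL(f_n+a_n)$, and $f_0+a_0\le\sqrt K$. Altogether, $\lim|\bh_T'|\le f_T+a_T\le c\rho_1^T$, where $c$ depends on $T_0$ but not on $T$ or on the histories. This is less than $\rho^T$ for large $T$.
\end{proof}

We can now prove the central estimate.

\begin{proposition}\label{block}
Suppose that $(\sigma,g,s)$ is in the ordered phase, $\rho>\sqrt{\chi_*}$ and $R_2>0$. For each sufficiently large $T$, with overwhelming probability a block of length $T$ is $\rho^T$-Lipschitz on the ball $\{|\bh|\le R_2\}$ for all side inputs.
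\end{proposition}
\begin{proof}
Since the ball is convex, it suffices to bound directional derivatives. If the statement fails for $T$, we apply Proposition \ref{transfer} to the tangent histories with $|\bh_0|\le R_2$, $\bx_n=\sigma(\bh_n)$ and $|\bh_T'|>\rho^T$. Fix $\kappa\in(\sqrt{\chi_*},\rho)$, and take $\eta$ from Lemma \ref{tangent} with $\underline q:=s^2$. That lemma gives a contradiction for large $T$, once we verify \eqref{typical} with $T_0$ independent of $T$.

Parts (ii) and (iii) of Proposition \ref{transfer} give
\begin{equation}\label{recursion}
q_{n+1}\ge s^2+g^2\E\,\sigma(H_n)^2,\qquad \mu_{n+1}e_{n+1}\le\mu_ng\,\E[G_n\sigma(H_n)].
\end{equation}
In particular, $q_n\ge s^2$ for $n\ge1$, and $\mu_1e_1\le\sqrt KgLR_2$. By Proposition \ref{lyapunov},
$$
\frac{\mu_{n+1}e_{n+1}}{\sqrt{\min\{q_{n+1},q_*\}}}\le\sqrt{\chi_*}\,\frac{\mu_ne_n}{\sqrt{\min\{q_n,q_*\}}},\ \ 1\le n<T.
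$$
Consequently,
\begin{equation}\label{edecay}
e_n\le\frac{\sqrt{Kq_*}\,gLR_2}s\,\chi_*^{(n-1)/2},\ \ 1\le n\le T.
\end{equation}

It remains to bound $q_n$ from below. Let $\theta:=1-s^2/q_*\in[0,1)$. Since $(V(q)-s^2)/q$ is nonincreasing, we have $V(q)\ge(1-\theta)q_*+\theta q$ for $q\le q_*$. The concavity of the square root and the monotonicity of $V$ then give
$$
\sqrt{V(q)}\ge\sqrt{q_*}-\theta(\sqrt{q_*}-\sqrt q)_+,\ \ \mbox{for all}\ \ q>0.
$$
By \eqref{recursion} and the triangle inequality, $\sqrt{q_{n+1}}\ge\sqrt{V(q_n)}-gLe_n$. Hence
$$
(\sqrt{q_*}-\sqrt{q_{n+1}})_+\le\theta(\sqrt{q_*}-\sqrt{q_n})_++gLe_n,\ \ 1\le n<T.
$$
Together with \eqref{edecay}, this bounds $e_n$ and $(\sqrt{q_*}-\sqrt{q_n})_+$ by a sequence that tends to zero and does not depend on $T$. As $\chi$ is continuous and nonincreasing, with $\chi(q_*)<\kappa^2$, condition \eqref{typical} follows.
\end{proof}

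\section{Uniform Contraction and Convergence in the Ordered Phase}

In this section, we pass from blocks to networks of any depth. When the depth is very large compared with the width, some blocks may violate the estimates of section 5. We show that their total effect is negligible.

\begin{theorem}\label{main}
Suppose that $\sigma$ is S-shaped and $(\sigma,g,s)$ is in the ordered phase. Let $\sqrt{\chi_*}<\rho<1$, $K,\nu\in\bN$ and $R\ge1$. There exist positive constants $c,C,N_0$ with the following property. For every $N\ge N_0$, every Gaussian network with widths in $[N,KN]$ and every $n\in\bN$, with probability at least $1-e^{-cN}$,
\begin{equation}\label{mainbound}
|\cN_n(\bx)-\cN_n(\by)|\le C\rho^n|\bx-\by|
\end{equation}
for all $|\bx|,|\by|\le R$ and all side inputs of norm at most $R$.

If the layers are all independent or all identical, then with probability at least $1-e^{-cN}$ this holds for all $n\in\bN$ simultaneously.
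\end{theorem}
\begin{proof}
Fix $\rho_0\in(\sqrt{\chi_*},\rho)$. Since $\chi_\infty\le\chi_*<1$, Lemma \ref{absorbing} provides $T_1$ and $R_1$. Let $T$ be a multiple of $T_1$ for which Proposition \ref{block} holds with $\rho_0$ and $R_2:=R_1$. We divide the maps $F_2,F_3,\dots$ into consecutive blocks of length $T$. Call a block good if $\ell_i\le\ell$ for its layers, it satisfies \eqref{absorb}, and it is $\rho_0^T$-Lipschitz on the ball of radius $R_1$ for all side inputs. Property \eqref{absorb} is preserved by composition, so each block is good with overwhelming probability.

Let $\omega_j:=0$ if the $j$-th block is good. Otherwise let $\omega_j$ be the sum of $\log\ell_i$ over its layers, which is at least $\log2$. Put $\Omega_J:=\sum_{j\le J}\omega_j$. By \eqref{crude} and the Cauchy--Schwarz inequality, there is $c_1>0$ such that, for large $N$,
\begin{equation}\label{omega}
\E\,\omega_j+\E\,\omega_j^2\le e^{-c_1N},\ \ \mbox{for all}\ \ j.
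\end{equation}

We work on the event $\ell_1\le\ell$. Define $r_0:=\max\{R_1,\ell R\}$, and let $r_j:=\max\{R_1,r_{j-1}/2\}$ if the $j$-th block is good and $r_j:=e^{\omega_j}r_{j-1}$ otherwise. For all $|\bx|\le R$, the vector that leaves the $j$-th block has norm at most $r_j$. Call the $j$-th block exceptional if it is not good or if $r_{j-1}>R_1$.

The nonnegative integer $\lceil\log_2(r_j/R_1)\rceil$ drops by one at each good exceptional block. It rises only at blocks that are not good, and then by at most $3\omega_j$. Among the first $J$ blocks, at most $2\Omega_J$ are not good. Hence at most $\lceil\log_2(r_0/R_1)\rceil+5\Omega_J$ of them are exceptional.

A block that is not exceptional multiplies the distance between our two signals by at most $\rho_0^T$. The $j$-th block, or any initial part of it, always multiplies it by at most $\ell^Te^{\omega_j}$. Thus, if layer $n\ge2$ belongs to the $J$-th block, then
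\begin{equation}\label{product}
|\cN_n(\bx)-\cN_n(\by)|\le e^{c_2(1+\Omega_J)}\rho_0^n|\bx-\by|,
\end{equation}
with a constant $c_2>0$. Let $\epsilon:=c_2^{-1}\log(\rho/\rho_0)$. Since $J\le n$, estimate \eqref{mainbound} holds whenever $\Omega_J\le\epsilon J$. By \eqref{omega} and Markov's inequality, this condition fails with probability at most $e^{-c_1N}/\epsilon$. The case $n=1$ follows from $\ell_1\le\ell$, and the first assertion is proved.

If the layers are identical, all blocks are good as soon as the first one is. If the layers are independent, so are the $\omega_j$. In that case, if $\Omega_J>\epsilon J$ for some $J$, then $\Omega_{2^i}>\epsilon2^{i-1}$ for some $i\ge0$. For large $N$, \eqref{omega} and Chebyshev's inequality bound the probability of this event by $\sum_{i\ge0}2^ie^{-c_1N}/(\epsilon2^{i-2})^2=32\epsilon^{-2}e^{-c_1N}$.
\end{proof}

For identical layers, Theorem \ref{main} says that the recurrent network forgets its initial state exponentially fast, uniformly over all initial states in the ball and all input sequences bounded by $R$. This is a uniform form of the echo state property.

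The rate in \eqref{mainbound} cannot be improved. This is the content of the classical mean-field calculation \cite{Poole,Schoenholz,Yang}, which we recover for completeness.

\begin{proposition}\label{sharp}
Suppose that $s>0$ and that $V$ has a fixed point $q_*$, with no restriction on $\chi_*=\chi(q_*)$. Let the side inputs be zero, and let $\bx,\bx'$ be deterministic orthogonal vectors with $g^2|\bx|^2=q_*-s^2$ and $|\bx'|=1$. For each fixed $n$, the norm of the derivative of $\cN_n$ at $\bx$ in the direction $\bx'$ tends to $\chi_*^{n/2}$ in probability as $N\to\infty$.
\end{proposition}
\begin{proof}
Otherwise, we apply Proposition \ref{transfer} with $T=n+1$ to the histories in which $\bx_0=\bx$, $\bx_0'=\bx'$, $\bx_j=\sigma(\bh_j)$ and $\bx_j'=\bd_j\odot\bh_j'$ for $j\ge1$, and $|\bx_n'|$ is bounded away from $\chi_*^{n/2}$. We claim for $j\ge1$ that $|\bh_j-\bz_j|\to0$, $|\bh_j'-\bz_j'|\to0$, and the Gram matrix of $(\bz_j,\bz_j')$ with respect to $\langle\cdot,\cdot\rangle$ tends to $\mathrm{diag}(q_*,g^2\chi_*^{j-1})$.

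For $j=1$, this follows from (ii), (iii) and (iv). If it holds for $j\le n$, then $X_j=\sigma(Z_j)$ and $X_j'=\sigma'(Z_j)Z_j'$, with convergence of second moments. These variables are independent of $(G_j,G_j')$, so (ii) and (iii) give the claim for $j+1$. For $j=n+1$ we obtain $|\bx_n'|^2\to\chi_*^n$, a contradiction.
\end{proof}

Thus, once $R>|\bx|$, no estimate \eqref{mainbound} with $\rho<\sqrt{\chi_*}$ can hold with a constant independent of the width and the depth. In particular, no such estimate with $\rho<1$ holds at or beyond the edge of chaos.

We now return to the setting of \cite{XZ}, in which the layers converge. The next theorem replaces \eqref{XZcond} by the condition $\chi_*<1$ when the limiting layer is Gaussian. The approximating layers are arbitrary and may depend on the limit.

\begin{theorem}\label{convergence}
Suppose that $\sigma$ is S-shaped and $(\sigma,g,s)$ is in the ordered phase. With overwhelming probability, a Gaussian layer $(\bW,\bb,\bU)$ with $\bW\in\bR^{N\times N}$ has the following properties.

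(i) For every $\|\bu\|\le R$, the equation $\bx=\sigma(\bW\bx+\bb+\bU\bu)$ has exactly one solution $\cN(\bu)\in\bR^N$, and the function $\cN$ is Lipschitz continuous.

(ii) For every sequence $(\bW_n,\bb_n,\bU_n)\to(\bW,\bb,\bU)$, the networks \eqref{DNN} with $\bu_n=\bu$ converge to $\cN(\bu)$, uniformly for $\|\bu\|\le R$ and for $\bx$ in any bounded subset of $\bR^N$. If the layers converge exponentially, so do the networks.
\end{theorem}
\begin{proof}
Let $F_\bu(\bh):=\bW\sigma(\bh)+\bb+\bU\bu$. By Lemma \ref{absorbing} and Proposition \ref{block}, there is $T$ such that, with overwhelming probability, all the maps $\Phi_\bu:=F_\bu^T$ satisfy \eqref{absorb} and are $\frac12$-Lipschitz on the ball of radius $2R_1$. Each $\Phi_\bu$ maps this ball into itself and has no fixed point of norm greater than $R_1$. It therefore has a unique fixed point $\bh(\bu)$. Since $F_\bu$ commutes with $\Phi_\bu$, this is also the unique fixed point of $F_\bu$. Equivalently, $\cN(\bu):=\sigma(\bh(\bu))$ is the unique solution in (i).

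We claim that $|\Phi_\bu^j(\bh)-\bh(\bu)|\le4\cdot2^{-j}|\bh-\bh(\bu)|$ for all $\bh$ and $j$. This is clear if $|\bh|\le2R_1$. Otherwise $|\bh|\le2|\bh-\bh(\bu)|$. As long as $2^{-j}|\bh|>R_1$, estimate \eqref{absorb} gives $|\Phi_\bu^j(\bh)-\bh(\bu)|\le2\cdot2^{-j}|\bh|$. At the last such $j$ the iterate lies in the ball of radius $2R_1$, and from then on each step halves its distance to $\bh(\bu)$. This proves the claim. In particular,
\begin{equation}\label{quarter}
|\Phi_\bu^4(\bh)-\bh(\bu)|\le\tfrac14|\bh-\bh(\bu)|,\ \ \mbox{for all}\ \ \bh\in\bR^N.
\end{equation}
Taking $\bh=\bh(\bu')$, we find $\frac34|\bh(\bu)-\bh(\bu')|\le|\Phi_\bu^4(\bh(\bu'))-\Phi_{\bu'}^4(\bh(\bu'))|$. The right-hand side is at most a constant times $\|\bu-\bu'\|$, which completes the proof of (i).

For (ii), the convergence of the layers and the Lipschitz continuity of $\sigma$ give
$$
|F_{n+4T}\circ\cdots\circ F_{n+1}(\bh)-\Phi_\bu^4(\bh)|\le\epsilon_n(1+|\bh-\bh(\bu)|),
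$$
where $\epsilon_n$ is independent of $\bh$ and $\bu$ and tends to zero, exponentially if the layers converge exponentially. Let $E_n$ be the supremum of $|\bW_n\cN_{n-1}(\bx)+\bb_n+\bU_n\bu-\bh(\bu)|$ over the given $\bx$ and $\bu$. It is finite, and \eqref{quarter} gives $E_{n+4T}\le\frac12E_n+\epsilon_n$ for large $n$. Hence $E_n\to0$, exponentially if $\epsilon_n$ does. Finally, $|\cN_n(\bx)-\cN(\bu)|\le LE_n$.
\end{proof}

As under condition \eqref{XZcond}, the limit does not depend on $\bx$. It does carry the data supplied through $\bu$: if $\sigma$ is strictly increasing, then $\cN$ is injective, because $\bU$ almost surely has rank $\nu$. Theorem \ref{convergence} also shows that the layer has no periodic orbit besides its equilibrium, whether stable or unstable. The system $\dot\bh=-\bh+\bW\tanh(\bh)+\bb$ studied in \cite{Stubenrauch} has the same equilibria, and so it has exactly one, with overwhelming probability, throughout the ordered phase.

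\section{ReLU Networks without Biases}

In this section, we treat $\sigma(y)=y_+$ with $s=0$ and no side inputs. The case $g^2=2$ is the initialization of He et al.\ \cite{He}, and it lies exactly on the edge of chaos. There is no bias to produce the strict decay in Proposition \ref{lyapunov}, and we use the last term of \eqref{lagrange} instead.

\begin{lemma}\label{relublock}
Let all widths equal $N$, and let $\rho>g/\sqrt2$. For each sufficiently large $T$, with overwhelming probability a block of length $T$ is $\rho^T$-Lipschitz on $\bR^N$.
\end{lemma}
\begin{proof}
The derivative of the block vanishes almost everywhere on its zero set. It thus suffices to bound directional derivatives at points where the block is not zero, and there $\sigma(\bh_n)\ne0$ for all $n<T$. Multiplying $\bh_n$ by a positive number does not change the one-sided derivatives of $\sigma$ at its coordinates. If the statement fails, we may therefore apply Proposition \ref{transfer} to the tangent histories with
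$$
|\bh_0|=1,\qquad g\bx_n=\sigma(\bh_n)/|\sigma(\bh_n)|,\qquad |\bh_T'|>\rho^T.
$$
Then $\mu_n=1$, and for $n\ge1$ we have $q_n=1$ and $\chi(q_n)=g^2/2$. By Lemma \ref{tangent}, it suffices to find, for each $\eta>0$, an index $T_0$ independent of $T$ such that $e_n\le\eta$ for $n\ge T_0$.

Let $Y_n:=gX_n$ and $r_n:=\lim|\sigma(\bh_n)|$. Passing to the limit, we have
$$
Y_n\ge0,\quad \|Y_n\|_2\le1,\quad Y_n=0\ \mbox{on}\ \{H_n<0\},\quad \sigma(H_n)=r_nY_n,\quad e_{n+1}\le\E[G_nY_n].
$$
In particular, $e_n^2\le\E\,\xi_+^2=1/2$ and $r_n\le1+e_n\le2$ for $n\ge1$. Fix $1\le n<T$.

Suppose that $r_n=0$. Then $H_n\le0$, so that $(H_n-Z_n)^2\ge(Z_n)_+^2$. Since $\E(Z_n)_+^2=1/2\ge e_n^2$, we must have $e_n^2=1/2$ and $H_n=Z_n$ on $\{Z_n<0\}$. Thus $Y_n$ vanishes on that event, and
$$
e_{n+1}^2\le\E\big[(G_n)_+^2\mathbf 1_{\{Z_n\ge0\}}\big]=\tfrac14=e_n^2-\tfrac14.
$$

Suppose that $r_n>0$ and $e_{n+1}>0$. We apply \eqref{lagrange} with $p=q=1$ and $\lambda:=e_{n+1}/r_n\ge e_{n+1}/2$. For ReLU, $\Pi=0$ and the suprema $\Psi_\pm$ can be computed. We obtain
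$$
e_{n+1}^2\le e_n^2-\Gamma(\lambda),\qquad \Gamma(\lambda):=\E\min\Big\{\frac{(\xi+\lambda G)_+^2}{1+\lambda^2},\,(-\xi)_+^2\Big\}.
$$
The function $\Gamma$ is continuous and positive on $(0,\infty)$ and has a positive limit at infinity.

In all cases, $e_n^2$ is nonincreasing for $n\ge1$, and it drops by at least $\min\{1/4,\inf_{\lambda\ge\eta/2}\Gamma(\lambda)\}>0$ whenever $e_{n+1}>\eta$. This gives the required $T_0$.
\end{proof}

\begin{theorem}\label{relu}
Let $g>0$ and $\rho>g/\sqrt2$. There exist positive constants $c,C,N_0$ with the following property. For every Gaussian ReLU network of width $N\ge N_0$ without biases or side inputs, and every $n\in\bN$, with probability at least $1-e^{-cN}$,
$$
\|\cN_n(\bx)-\cN_n(\by)\|\le C\rho^n\|\bx-\by\|,\ \ \mbox{for all}\ \ \bx,\by\in\bR^N.
$$
If the layers are all independent or all identical, this holds for all $n\in\bN$ simultaneously.
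\end{theorem}
\begin{proof}
Fix $\rho_0\in(g/\sqrt2,\rho)$, and take $T$ from Lemma \ref{relublock} for $\rho_0$. Call a block good if $\ell_i\le\ell$ for its layers and it is $\rho_0^T$-Lipschitz on $\bR^N$. Define $\omega_j$ and $\Omega_J$ as in the proof of Theorem \ref{main}. Then \eqref{omega} holds. At most $2\Omega_J$ of the first $J$ blocks are not good, so \eqref{product} holds for all $\bx,\by\in\bR^N$. The rest of that proof applies unchanged.
\end{proof}

For the He initialization, the product of the norms of the weight matrices is about $(2\sqrt2)^n$. Theorem \ref{relu} bounds the actual Lipschitz constant by $Ce^{\epsilon n}$, for any $\epsilon>0$ and at any depth, once the width exceeds a constant that depends only on $\epsilon$.

\end{document}
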